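# On the Cognitive Interference Channel with Unidirectional Destination Cooperation: Universality of Its Capacity Regions up to an Affine Map

Claude

*Autonomous unpublished manuscript*

*Abstract*—The cognitive interference channel with unidirectional destination cooperation (CIFC-UDC) contains the broadcast, relay and cognitive interference channels. We ask which capacity regions it can have when its alphabets are finite and its transition probabilities are rational. Let $F$ be a concave function on $[0,b]$, with $b$ rational, whose slopes are negative and bounded away from zero and infinity. We prove that, for some integer $N$, the curve $R_1=N+F(R_2)$ is the exact boundary of such a capacity region if and only if $F$ is lower semicomputable.

Consequently, the capacity region of every finite rational memoryless network with two messages, however many nodes it has, is an exact affine preimage of the capacity region of a CIFC-UDC. Moreover, up to an additive integer, the capacities of rational three-node relay channels are exactly the lower semicomputable reals. In particular, one fixed finite relay channel has a capacity that is not a computable number. The proof uses the undecidability theorem of Bowen, Chapman and Vidick for tailored nonlocal games.

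## I. INTRODUCTION

A secondary user that borrows licensed spectrum is more welcome if it gives something back. In the *cognitive interference channel* of Devroye et al. [1], the secondary sender knows the primary message and can help to transmit it. In the CIFC-UDC studied by Chu and Su [2], the secondary destination also helps, by acting as a relay. The boundary of the capacity region describes the best bargains available to the two users.

Chu and Su observed that the model contains several classical channels, and gave one inner bound covering the best bounds then known for them. The capacity region has been found for certain degraded and semi-deterministic classes [2]–[5]. No general finite-letter formula is known even for the relay channel [6]. A recent proposal [7] was met with a counterexample [8].

In this work we ask which regions can occur at all. A capacity region is convex, and a computer can approach it from inside by trying longer and longer codes. We show that, apart from an integer shift of the primary rate, there is no further restriction on boundaries whose slopes are bounded away from zero and infinity. Thus the CIFC-UDC contains, up to an affine change of coordinates, the capacity region of every finite rational network with two messages.

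The closest earlier result is [9], which shows that the capacities of acyclic Gaussian networks with rational gains are exactly the nonnegative lower semicomputable reals. That theorem needs no integer shift, but it concerns a single rate and allows continuous alphabets and a network of relays. Ours realizes entire regions with finite alphabets and one relay. Undecidability of network coding was proved in [10].

Exact realization requires more than a reduction from the halting problem. Such a reduction produces a family of channels, each of which might still have a computable capacity, and it tolerates a converse with some loss. Here the converse must have no loss at all. We therefore prove that any departure from the intended coding scheme costs an amount of rate *linear* in its size.

Section II gives the definitions. Section III states the main theorem and presents the channel and its coding scheme. Section IV proves the matching outer bound. Section V compares the CIFC-UDC with other networks and with existing bounds, and Section VI concludes. The lemmas are proved in the Appendices.

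## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Logarithms are binary, and $h_2$ is the binary entropy function. A channel is *rational* if its alphabets are finite and its transition probabilities are rational.

A real $\alpha$ is *lower semicomputable* if an algorithm enumerates the rationals below it, and *upper semicomputable* if $-\alpha$ is lower semicomputable. A function $F$ on $[0,b]$ is lower semicomputable if an algorithm enumerates the rational pairs $(x,y)$ with $0\le x<b$ and $y<F(x)$.

### B. Definitions and Channel Model

*Definition 1:* A CIFC-UDC is a memoryless channel $p(y_1,y_2|x_1,x_2,x_3)$ with independent uniform messages $W_1,W_2$. The sequence $X_1^n$ is a function of $W_1$, the sequence $X_2^n$ is a function of $(W_1,W_2)$, and $X_{3t}$ is a function of $Y_2^{t-1}$. Destination $i$ decodes $W_i$ from $Y_i^n$. The capacity region $\mathcal C$ is the closure of the rate pairs achievable with vanishing average error probability.

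*Definition 2:* A *structure* is a nonempty finite set of points, with a label in $\Lambda$ on each point and a permutation of the points for each *generator* $a\in\mathcal A$.

Let $\mathcal W$ consist of all words in the generators up to a fixed positive length, including the empty word $\varnothing$. A *pattern* $\pi$ specifies a label $\pi(w)$ for each $w\in\mathcal W$ and a list of pairs $(w,w')$. It *holds* at $x$ if each $wx$ has label $\pi(w)$ and $wx=w'x$ for every listed pair.

*Definition 3:* A *local test* consists of finite sets $\mathcal A,\Lambda,\mathcal W$, a set of allowed patterns, a *reward* $r:\Lambda\to\{0,\dots,r^*\}$ and a *flag* $o:\Lambda\to\{0,1\}$. A *violation* is a point at which no allowed pattern holds. We write $r(\pi)$ and $o(\pi)$ for the values at $\pi(\varnothing)$.

Local tests are a labeled variant of the subgroup tests of [11].

## III. A REALIZATION THEOREM FOR THE DISCRETE MEMORYLESS CIFC-UDC

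The construction has three ingredients.

- **Local Tests:** One finite test can have any prescribed tradeoff between flags and rewards, with a linear bound on the benefit of violations. This is Lemma 1.

- **Interference Forwarding:** As in [14], the relay helps by forwarding interference. Here the interference is one entry of a random table. The relay sees the table but does not know which entry was used. It retransmits the table, and the channel delivers the entry selected by the primary sender.

- **Tokens:** To benefit from the relay, the sender must repeat table addresses that it used earlier. We arrange the addresses so that these repetitions describe a structure on the channel uses.

*Lemma 1:* Let $f:[0,1]\to(0,\infty)$ be concave, nonincreasing, Lipschitz and lower semicomputable. There are a local test and a constant $C$ such that:

(a) A structure with $n$ points, $un$ flags and $\nu$ violations has total reward at most $nf(u)+C\nu$.

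(b) For each $u\in[0,1]$, there are structures without violations whose flag fraction and mean reward tend to $(u,f(u))$.

*Proof:* See Appendices (A) and (B). ∎

*Theorem 1:* Let $b>0$ be rational and $0<s\le1$. Let $F:[0,b]\to\mathbb R$ be concave, with all difference quotients in $[-1/s,-s]$. There exist an integer $N\ge0$ with $N+F>0$ and a rational CIFC-UDC with

$$\mathcal C=\{(R_1,R_2):0\le R_2\le b,\ \ 0\le R_1\le N+F(R_2)\}\tag{III.1}$$

if and only if $F$ is lower semicomputable.

*Proof:* For necessity, enumerate all codes and compute the pairs

$$\tfrac1n\big(I(W_1;Y_1^n),\,I(W_2;Y_2^n)\big).\tag{III.2}$$

Each pair is achievable with independent outer codes. By Fano's inequality, every achievable pair is approached from within the rectangles below these pairs. For $x<b$, we therefore have $y<F(x)$ exactly when some enumerated pair strictly dominates $(N+y,x)$.

For sufficiency, choose an integer $N_0\ge0$ such that $f(u)=N_0+F(bu)$ is positive. Take the test of Lemma 1, and identify $\Lambda$ with a cyclic group.

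**Ports and Tokens:**

A *port* is an input variable in $\mathbb Z_4$. A *name* is a pair of ports, and a *card* is a list of $|\Lambda|$ names. A *record* consists of an own card, a label card, and a neighbor card for each $a\in\mathcal A$.

The token types are the *permit*, whose content is a card, and *copy $w$* for each $w\in\mathcal W$, whose content is a record. A token with $J$ names in its content also has nested sets $Z_1\subset\dots\subset Z_J$ of *serial ports*. The token consists of the $J$ port sets

$$Z_j\cup(\text{the $j$th name}),\qquad 1\le j\le J.$$

The sizes $|Z_j|$ are at least 3 and are distinct over all types and positions.

Each channel use, or *slot*, has *new* ports, also called *keys*, and *old* ports. The new ports form one card and the serial ports of one token of each type. The old ports form records $\rho$ and $\rho_w$, $w\in\mathcal W$, and the serial ports of one token of each type. Let $m$ be the number of old cards. Every slot has the following two lists of port sets.

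| Issued sets (with new serial ports) | Redeemed sets (with old serial ports) |
|---|---|
| The permit containing the new card | The permit containing the own card of $\rho$ |
| Copy $w$ containing $\rho$, for each $w$ | Copy $w$ containing $\rho_w$, for each $w$ |
| Each new name, $m$ times | Each old name |
| Each single port of the new card, $m$ times, and each new serial port, once | Each single old port |

The two lists have equally many sets of each size, and every issued set contains a key. Let $G$ be the length of either list, and let $k$ be the number of keys in a slot.

Port values *obey* a pattern $\pi$ if:

- the own card of $\rho_{aw}$ equals neighbor card $a$ of $\rho_w$ whenever $aw\in\mathcal W$;
- the label card of $\rho_w$ is its own card rotated by $\pi(w)$;
- the own cards of $\rho_w$ and $\rho_{w'}$ agree for each listed pair $(w,w')$.

**Channel Construction:**

An integer $L$ and a number $\varepsilon$, with $1/\varepsilon$ an integer and $\varepsilon b\le1$, will be fixed in Section IV. The inputs are as follows.

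- $X_1$ consists of an allowed pattern $\pi$, port values $x$ obeying $\pi$, a payload $M_S\in\mathbb F_2^L$ for each issued set $S$, an *agreement bit*, and $r^*$ *bonus bits*.
- $X_2$ is one bit.
- $X_3$ consists of an allowed pattern $\pi'$ and a table $T_S:\mathbb Z_4^S\to\mathbb F_2^L$ for each redeemed set $S$.

The channel draws an independent uniform table $V_S:\mathbb Z_4^S\to\mathbb F_2^L$ for each issued set. The output $Y_1$ consists of:

- the keys;
- $M_S+V_S(x_S)$ for each issued set, and $T_S(x_S)$ for each redeemed set;
- the agreement bit if $\pi=\pi'$, and a uniform bit otherwise;
- an erasure with probability $1-\varepsilon$, and otherwise the bonus bits, with all but the first $r(\pi)$ replaced by uniform bits.

Finally, $Y_2=(V,E)$. The symbol $E$ is erased with probability $1-\varepsilon b$. Otherwise it is $X_2$ if $o(\pi)=1$ and a uniform bit if $o(\pi)=0$. All these random choices are independent. Put $c=2k+GL+1$.

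**Encoding and Transmission:**

Fix a structure without violations. Divide time into frames, each with one slot for each point $z$. In the slot of $z$, sender 1 and destination 2 both use a fixed allowed pattern that holds at $z$. Sender 1 fills the keys, payloads and agreement bit with message bits.

Let the frame-$i$ record of $z$ consist of the new card of $z$ in frame $i$, that card rotated by the label of $z$, and the frame-$i$ cards of the points $az$. In the slot of $z$ in frame $i$, sender 1 sets $\rho$ to the frame-$(i-1)$ record of $z$ and $\rho_w$ to the frame-$(i-2)$ record of $wz$. It repeats the serial values of the corresponding tokens. Ports referring to nonexistent frames are set to zero.

Since the generators are permutations, each card is reused exactly $m$ times. Outside the first and last two frames, every issued set is therefore matched with its own later redeemed set having the same port values. Destination 2 transmits the table of the former as the table of the latter.

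**Decoding:**

Destination 1 reads the keys and agreement bits, and subtracts each forwarded entry from the corresponding masked payload. The bonus bits and $X_2$ are protected by ordinary erasure codes. As the number of frames grows, Lemma 1(b) shows that the region

$$0\le R_2\le\varepsilon b,\qquad 0\le R_1\le c+\varepsilon f\!\left(\frac{R_2}{\varepsilon b}\right)\tag{III.3}$$

is achievable. Theorem 2 below shows that it is the capacity region.

Using $1/\varepsilon$ independent copies in parallel multiplies the region by $1/\varepsilon$. Indeed, codes can be run separately on the copies, and a code for the parallel channel can be run serially on one copy. This gives (III.1) with $N=c/\varepsilon+N_0$. ∎

*Remark 1:* The integer $N$ and the alphabets depend on $F$ and are very large. We do not claim that $N$ can be zero, or that the slope assumptions can be dropped.

## IV. AN OUTER BOUND AND THE CAPACITY RESULT

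Over $n$ slots, let $K$ be the list of keys, $P$ the list of entries $V_S(x_S)$, and $Q$ the list of entries $T_S(x_S)$.

*Lemma 2:* For every local test there are $L$ and $C$ with the following property. Let $X_1^n$ be random and independent of $V^n$, and let $X_3^n$ be any function of $V^n$. Put

$$D_1=n(2k+GL)-H(K,Q),\quad D_2=H(Q|P,X_1^n),\quad D_3=\sum_t\Pr\{\pi_t\ne\pi'_t\},$$

and $D=D_1+D_2+D_3$. Then some structure on $n$ points has at most $CD$ violations, and its total reward and number of flags are within $CD$ of $\mathbb E\sum_t r(\pi_t)$ and $\mathbb E\sum_t o(\pi_t)$, respectively.

*Proof:* See Appendix (C). ∎

*Theorem 2:* For this $L$ and all sufficiently small $\varepsilon$, every achievable pair satisfies (III.3).

*Proof:* The triple $(W_1,W_2,E^n)$ is independent of $V^n$. Given $E^n$, the sequence $X_3^n$ is a function of $V^n$. Apply Lemmas 2 and 1(a) for each value of $E^n$, and let $D_i$ and $D$ now denote the averages. Since $f$ is Lipschitz and concave,

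$$\bar r\le f(u)+C'D/n,\tag{IV.1}$$

where $\bar r=\frac1n\mathbb E\sum_t r(\pi_t)$ and $u=\frac1n\mathbb E\sum_t o(\pi_t)$. The constant $C'$ does not depend on $\varepsilon$.

Given $X_1^n$, the output $Y_1^n$ determines $P$ and $Q$. Conditioning its last two components also on $V^n$ gives

$$H(Y_1^n|W_1,E^n)\ge nGL+D_2+D_3+nh_2(\varepsilon)+n\varepsilon(r^*-\bar r).$$

Let $H^*=n(2k+2GL+1+h_2(\varepsilon)+\varepsilon r^*)$. Then $H(Y_1^n)\le H^*$ and $H(Y_1^n|E^n)\le H^*-D_1$. Writing $n\iota=I(W_1;E^n)$, we obtain

$$I(W_1;Y_1^n)\le n(c+\varepsilon\bar r),$$

$$I(W_1;Y_1^n)\le n\iota+I(W_1;Y_1^n|E^n)\le n(c+\varepsilon\bar r+\iota)-D.$$

Combine these with weights $1-s$ and $s$, and choose $\varepsilon\le s/C'$. By (IV.1),

$$\tfrac1nI(W_1;Y_1^n)\le c+\varepsilon f(u)+s\iota.\tag{IV.2}$$

Put $R=\frac1nI(W_2;Y_2^n)$. Since $V^n$ is independent of $(W_1,W_2,E^n)$,

$$n(R+\iota)\le I(W_1,W_2;E^n)\le n\varepsilon bu.\tag{IV.3}$$

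The last step subtracts the noise entropy $n[h_2(\varepsilon b)+\varepsilon b(1-u)]$ from the largest possible output entropy. Hence $R\le\varepsilon b$. The slope assumption and (IV.3) give $\varepsilon f(u)\le\varepsilon f(R/(\varepsilon b))-s\iota$. Substitute this in (IV.2) and apply Fano's inequality. ∎

## V. COMPARISON WITH OTHER CHANNEL MODELS AND EXISTING BOUNDS

### A. The Relay Channel

*Corollary 1:* A real number differs by an integer from the capacity of a rational three-node relay channel if and only if it is lower semicomputable.

*Proof:* For lower semicomputable $\alpha$, apply Theorem 1 to $F(x)=\alpha-x$ on $[0,1]$. Without $W_2$, the two senders act as one source, and the resulting relay channel has capacity $N+\alpha$. Necessity follows as in (III.2). ∎

In particular, some rational relay channel has capacity $N+\Omega$, where $\Omega$ is Chaitin's halting probability [20].

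### B. Arbitrary Networks with Two Messages

Consider a rational memoryless network with finitely many nodes, each transmitting a function of its messages and past observations. Each of two independent messages is known at some nodes and demanded by a nonempty set of other nodes. Let $\mathcal K$ be its capacity region.

*Corollary 2:* There are integers $A,B$ and a rational CIFC-UDC such that, for all $x,y\ge0$,

$$(x,y)\in\mathcal K\iff(A+3x-y,\ B+y-x)\in\mathcal C.$$

*Proof:* Choose $B\ge1$ with $\mathcal K\subset[0,B]^2$. For $0\le z\le2B$, let

$$g(z)=\max\{x+y:(x,y)\in\mathcal K-\mathbb R_+^2,\ B+y-x=z\}.$$

This function is concave and 1-Lipschitz. It is lower semicomputable by the argument for (III.2), using for each message the least mutual information among its destinations. Apply Theorem 1 to $F(z)=g(z)-2z+4B$, whose slopes lie in $[-3,-1]$, and put $A=N+2B$. ∎

### C. The Chu–Su Region and Other Finite-Letter Bounds

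Fix the blocklength and the auxiliary alphabets in the Chu–Su region [2, Theorem 1]. Its largest primary rate is then a maximum over a compact set described by finitely many non-strict inequalities between computable continuous functions. Finer and finer grids give upper bounds converging to this maximum, so it is upper semicomputable.

The number $N+\Omega$ is not upper semicomputable. Thus, on the single channel obtained from $F(x)=\Omega-x$, no inner or outer bound of this form is tight, whatever finite blocklength and auxiliary alphabets are chosen.

## VI. CONCLUSION

Up to an integer shift of the primary rate, we have determined which curves with slopes bounded away from zero and infinity bound the capacity region of a rational CIFC-UDC. They are exactly the decreasing concave lower semicomputable ones. The model therefore reproduces every finite rational two-message network up to an affine map. Whether the integer shift can be removed remains open.

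## APPENDIX (A)
### A TEST FOR HALTING WITH POLYNOMIAL SOUNDNESS

In a *tailored game*, a uniform seed $z\in\{0,1\}^R$ determines two questions. Each answer is a bit string, some of whose bits are designated *readable*. For each seed and each value of the readable bits, the accepted answer pairs form a possibly empty affine space over $\mathbb F_2$.

A *synchronous strategy* gives each question $q$ a projective measurement $P^q$ on one finite-dimensional space. Answers $(a,a')$ to $(q,q')$ have probability $\operatorname{tr}(P^q_aP^{q'}_{a'})$, where the trace is normalized. We use the following strengthening of MIP\* = RE [13].

*Theorem (Bowen–Chapman–Vidick [12, Theorems 1.1 and 2.31]):* From a Turing machine $\mathsf M$ one can construct in polynomial time a tailored game whose questions, answer lengths and decisions are computable in time $\mathrm{poly}(|\mathsf M|)$, such that:

- If $\mathsf M$ does not halt, every synchronous strategy wins with probability at most $1/2$.
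- If $\mathsf M$ halts, there are a finite set with a fixed-point-free involution $J$, and involutions $\sigma_{q,k}$ commuting with $J$, one for each question and answer bit. Those belonging to the questions of any one seed commute. Each readable one sends every $\omega$ to $\omega$ or $J\omega$. Their joint eigenspaces in $\{\xi:\xi\circ J=-\xi\}$ form a strategy that always wins.

We pad all answers with zeros to a common length $\lambda$. The passage from games to permutations follows [11]. We need a version with only polynomially many generators and polynomial loss.

*Lemma 3:* For each $\mathsf M$ there is a test with polynomially many generators, labels of polynomial length, and a list of words of polynomial total length. A point $x$ *passes* if the labels of $x$ and $ax$ satisfy a predicate for each generator $a$, and the words selected by the label of $x$ fix $x$. The list, predicates and selections are computable from $\mathsf M$ in polynomial time.

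If $\mathsf M$ halts, some structure passes everywhere. Otherwise, at least a $1/\mathrm{poly}(|\mathsf M|)$ fraction of the points of every structure fail.

*Proof:* We include an inverse for each generator, together with the corresponding relation, so conditions $ux=u'x$ are available. Information about neighboring labels that is needed to select words is copied into the label.

Identify $n=2z+i\in\mathbb Z_{2^{R+1}}$ with side $i$ of seed $z$, and let $q(n)$ be its question. Any permutation of these positions is a product of $2R+1$ layers, each swapping some pairs that differ in one prescribed bit [18].

**Rules:**

1. A label contains a position $n$ and a sign. Generators $e_0,\dots,e_R$ commute and satisfy $e_i^2=e_{i+1}$, with $e_{R+1}=1$. Generator $e_i$ adds $2^i$ to the position. All generators introduced below preserve the position. An involution $J$ changes the sign and commutes with every generator.

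2. For $0\le l\le2R+1$ there are generators $\sigma^l_1,\dots,\sigma^l_\lambda$, and the label contains a question $q^l$, with $q^0=q(n)$. For each layer, the label contains a switch bit equal to that of the partner $ex$. Here $e=e_i^{\pm1}$ flips the bit prescribed for that layer. If the switch is off, then $q^{l+1}(x)=q^l(x)$ and $\sigma_k^{l+1}x=\sigma_k^lx$. If it is on, then $q^{l+1}(x)=q^l(ex)$ and $\sigma_k^{l+1}x=e^{-1}\sigma_k^lex$.

3. For $l=2R+1$ and $n+2^i<2^{R+1}$, we require $q^l(x)\le q^l(e_ix)$ in lexicographic order. In case of equality, we require $\sigma_k^le_ix=e_i\sigma_k^lx$.

4. At position $2z$, the label lists $2\lambda$ equations $c_{j0}+\sum_{k=1}^{2\lambda}c_{jk}a_k=0$. The list must be *valid*: its solutions form a nonempty set of accepted answer pairs with a common readable part. This can be checked on an affine basis. At these points, generators $s_k$ satisfy $s_0=J$, $s_k=\sigma_k^0$ and $s_{\lambda+k}=e_0^{-1}\sigma_k^0e_0$ for $1\le k\le\lambda$. They are commuting involutions that preserve the list. Further generators satisfy $\gamma_{jk}x=s_k^{c_{jk}}x$ and $\prod_{k=0}^{2\lambda}\gamma_{jk}x=x$.

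**Completeness:**

Take the points $(\omega,n)$. Let the layers sort the questions, and let $\sigma_k^l$ act on $\omega$ as $\sigma_{q^l(n),k}$. At $(\omega,2z)$, list canonical equations for the accepted answers having the readable values at $\omega$. The $s_k$ preserve these values because they commute.

The vector $1_\omega-1_{J\omega}$ is a sum of joint eigenvectors with these readable values, and all their answers are accepted. Hence $\prod_ks_k^{c_{jk}}$ fixes $\omega$. At odd positions, let the $\gamma_{jk}$ and the $s_k$, $k\ge1$, act trivially. All rules hold.

**Soundness:**

Let $\theta$ be the failing fraction. "Almost always" means with probability $1-\mathrm{poly}(|\mathsf M|)\theta$ over a uniform point $x$ and an independent uniform position $n$. Fixed words preserve the uniform distribution, so any polynomial number of applications of the rules succeeds almost always.

Put $T_d=\prod_ie_i^{d_i}$, where the $d_i$ are the binary digits of $d$. By rule 1, $e_i^{\pm1}T_dx=T_{d\pm2^i}x$ almost always. For a position-preserving generator $a$, define

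$$a^{(n)}x=T_d^{-1}aT_dx,\qquad d=n-\operatorname{pos}(x).$$

This map almost always preserves position, and it is injective where it does. Change it elsewhere to make it a permutation. Almost always, $J^{(n)}x=Jx$ and the rules at $T_dx$ hold for these permutations at $x$.

For fixed $x$, form a table for each $l$ whose $n$th entry is

$$\big(q^l(T_dx),\ ((\sigma_k^l)^{(n)}x)_k\big).$$

By rule 2, the last table is a rearrangement of the first, apart from a $\mathrm{poly}(|\mathsf M|)\theta$ fraction of entries on average. Say that one entry precedes another if its question is smaller or the entries are identical. This relation is transitive. Call $n<n'$ a bad pair if entry $n$ of the last table does not precede entry $n'$. By rule 3 and binary expansion, pairs at any fixed distance are almost never bad.

We now use the argument of [19]. Call $n$ good if, for every $i\le R+1$, fewer than $2^i/4$ positions within distance $2^i$ form a bad pair with it. By Markov's inequality, $n$ is almost always good. The closed interval between two good positions contains a position that is bad with neither. Hence good entries with the same question are identical.

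Thus $(\sigma_k^0)^{(n)}x$ almost always equals a function of $(q(n),x)$. For each question $q$, choose a random position $n_q$ having that question. For some such choice, the permutations at $n$ and at $n_{q(n)}$ almost always agree.

After doubling the structure if necessary, modify $J$ to be a fixed-point-free involution, and modify the other permutations to commute with it. These changes are almost never felt. We obtain unitaries on $\{\xi:\xi\circ J=-\xi\}$. At position $2z$, add the diagonal signs $B_{jk}=(-1)^{c_{jk}}$, using one label from each $J$-orbit. The $s_k$ and $B_{jk}$ commute and square to one up to mean-square error $\mathrm{poly}(|\mathsf M|)\theta$ in normalized Hilbert–Schmidt norm.

We round them by the Gowers–Hatami argument [17]. Suppose unitaries $\phi(v)$, $v\in\mathbb F_2^j$, satisfy $\|\phi(v)\phi(u)-\phi(u+v)\|\le\delta$. The isometry $U\xi=(2^{-j/2}\phi(v)\xi)_v$ intertwines $\phi$ with the shift representation up to $\delta$. So $UU^*$ is within $2\delta$ of its average under the shifts. A nearest projection of the same rank to that average can be chosen shift-invariant, because the group is abelian. This projection $\Pi$ is within $4\delta$ of $UU^*$. The polar part of $\Pi U$ pulls the shifts back to a representation on the original space within $O(\delta)$ of $\phi$.

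Apply this to ordered products of our unitaries. At $n_q$ it gives a measurement $P^q$ for each question. At $2z$ it gives a joint measurement of both answers and the list. By Parseval's identity, representations within $\delta$ of one another have spectral projections satisfying $\sum_a\|P_a-P'_a\|^2\le\delta^2$. By Cauchy–Schwarz, the following hold up to probability $\mathrm{poly}(|\mathsf M|)\sqrt\theta$: the joint measurement gives a valid list, and its answers have the distribution of the strategy $(P^q)$.

Finally, $\gamma_{jk}$ is close to $\frac12(1+B_{jk})+\frac12s_k(1-B_{jk})$, where $s_0=-1$. After rounding, the product of these operators over $k$ is the sign of equation $j$. It is close to one by rule 4. The strategy therefore wins with probability $1-\mathrm{poly}(|\mathsf M|)\sqrt\theta$. If $\mathsf M$ does not halt, this is at most $1/2$. ∎

## APPENDIX (B)
### PROOF OF LEMMA 1

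Dividing $f$ by an integer, and multiplying the rewards by it at the end, we may assume $0<f<1$.

A *tag* of level $\ell\ge0$ is a pair $\tau=(u,y)$ of binary fractions with $\ell$ digits. Its four *children* append one digit to each fraction. Call $\tau$ *true* if $y<f(u)$. Prefixes of true tags are true, since $f$ is nonincreasing. There is a machine $\mathsf M_\tau$ of length $O(\ell+1)$ that halts exactly when $\tau$ is true. Let $g_0,\dots,g_{P-1}$ be the generators of its test in Lemma 3.

**Rules for String Labels:**

We first use five generators $t,g,c,d_1,d_2$ and labels of unbounded length. A string contains a tag $\tau$, a label for the test of $\mathsf M_\tau$, an index $i\in\mathbb Z_P$, a counter modulo $2^{\lfloor\ell/2\rfloor}$, and a side in $\{1,2\}$. A point with counter zero is a *node*.

1. Generators $t,g,c$ preserve the tag. Generator $t$ increments the index and preserves the test label. Generator $g$ preserves the index $i$ and satisfies the predicate of $g_i$. Generator $c$ increments the counter.
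2. At index zero, each selected word fixes the point, with $g_i$ replaced by $t^{P-i}gt^i$.
3. Generator $d_j$ sends a node of positive level to a node with the parent tag and side $j$.

**Reduction to Finite Labels:**

Represent each point by the lower left corner, or *root*, of a rectangular Turing-machine tableau. Generators $h,v$ are its horizontal and vertical steps. Blank points are also allowed.

The bottom row has tracks for the point's string, the strings of the neighbors inspected above, and the word list of its tag with the selected words marked. A polynomial-time machine checks the format, the word list and marks, and rules 1 and 3. It rejects if it runs out of space. It also checks that the root's finite label correctly shows whether it is a node, whether $\ell=0$, and the last digits of the tag.

The local rules require $hv=vh$ inside the tableau, legal transitions, consistent borders and an accepting top row. An upward step never enters a bottom cell, and a step along the bottom row never enters a root. We add two kinds of rules.

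- An inspected neighbor of a root is a root. Up to its end marker, the track for neighbor $a$ at a cell $z$ equals the own-string track at $az$. Before that marker, $ahz=haz$.
- Along the word track, $t$ and $g$ commute with $h$. A further generator $p$ fixes the first cell of each word and the cell following each selected word. At a cell $z$ holding the letter $a$, we require $phz=hapz$.

Words are written in order of application. By induction, $p$ sends a cell to the same column in the tableau reached by the preceding letters. It therefore enforces rule 2.

An honest tableau of level $\ell$ has at most $\beta(\ell)$ cells, for a polynomial $\beta$. Choose an integer $\kappa\ge\sum_\ell2^{-\ell/2}\beta(\ell)$. Give each point a color in $\{1,\dots,\kappa\}$ and a flag, and use $2\kappa$ further generators for these rules:

- For each $j\le\kappa$, the $j$th generator sends every level-zero node to a point of color $j$.
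- Every flagged point is sent, by at least one of the other $\kappa$ generators, to a node whose last $u$-digit is 1.

Nodes whose last $y$-digit is 1 have reward $\kappa$. All other rewards are zero.

**Proof of (b):**

Fix a true tag $(u,y)$. For each prefix, of level $\ell$, take a passing structure from Lemma 3 and form its product with the index and counter cycles. For a suitably divisible $A$, take enough copies to have $A2^{-\ell}$ nodes. Split the nodes equally between the sides and link consecutive levels.

Attach the tableaux, using equal dimensions for equal tags. All required partial maps are injective. For $p$, this holds because the word list depends only on the tag. Extend them to permutations. There are at most $\kappa A$ points, and we add blanks to reach $\kappa A$. Exactly $Au$ nodes have last $u$-digit 1, and exactly $Ay$ have last $y$-digit 1. We obtain flag fraction $u$ and mean reward $y$. True tags approach every point of the graph of $f$.

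**Proof of (a):**

Scan each root's tableau row by row, and call the root *broken* if the scan meets a violation. The scan terminates, because the bottom row cannot re-enter a root and the machine halts. From the first violation, one recovers the root by moving down to a bottom cell and then left to a root. Hence at most $\nu$ roots are broken.

Let $X_\tau$ be the set of unbroken roots with tag $\tau$, and let $N_\tau$ be the number of its nodes. Call a member *exceptional* if it inspects a broken root, and let $b_\tau$ count these. Then $\sum_\tau b_\tau\le5\nu$. Rules 1 and 3 hold at all other members. Rule 2 holds unless the word meets an exceptional member.

Restrict the maps $t^{P-i}gt^i$ to the index-zero members of $X_\tau$, and complete them to permutations. There are at least $|X_\tau|/P-b_\tau$ such members, and at most $\mathrm{poly}(\ell)b_\tau$ of them fail the test. For false $\tau$, Lemma 3 gives $|X_\tau|\le\mathrm{poly}(\ell)b_\tau$.

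Following $c$ from a node either runs through all counter values or meets an exceptional member. Different nodes give disjoint paths. Therefore

$$N_\tau\le2^{-\lfloor\ell/2\rfloor}|X_\tau|+b_\tau=O(b_\tau)\qquad\text{for false }\tau,$$

with a constant independent of $\ell$. Rule 3 and the colors give

$$2\sum_{\tau'\text{ child of }\tau}(N_{\tau'}-b_{\tau'})\le N_\tau,\qquad N_\varnothing\le n/\kappa.$$

Decrease the counts, in order of level, to real numbers $N'_\tau$ that vanish on false tags and satisfy $2\sum_{\tau'}N'_{\tau'}\le N'_\tau$. A decrease at one level forces at most half as much at the next. The total decrease is thus $O(\nu)$.

The nonnegative weights $2^\ell(N'_\tau-2\sum_{\tau'}N'_{\tau'})$ sum to $N'_\varnothing$. Add weight at the level-zero tag to bring the sum to $n/\kappa$. The weighted sum of the tags is

$$(U,Y)=\sum_{\tau\ne\varnothing}N'_\tau\cdot(\text{the last two digits of }\tau).$$

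Concavity gives $\kappa Y\le nf(\kappa U/n)$. The structure has reward at most $\kappa Y+O(\nu)$ and at most $\kappa U+O(\nu)$ flags. Since $f$ is nonincreasing and Lipschitz, (a) follows. ∎

## APPENDIX (C)
### PROOF OF LEMMA 2

Write $X=X_1^n$, and let $d$ be the largest size of a port set. We fix a small $\eta>0$ below and take $L\ge2d/\eta$. Constants in $O(D)$ depend only on the test and on $\eta$. Port sets in different slots, and repeated sets, are counted separately.

**Step 1: A Two-Input Inequality.**

Let $(X,X')$ be any coupling of two copies of $X$, independent of $V^n$. We claim that

$$\sum_{S\text{ redeemed}}\big(\Pr\{x_S=x'_S\}-\eta\big)^+\le\sum_{S\text{ issued}}\Pr\{x_S=x'_S\}+2D.\tag{C1}$$

Fix a collection $\mathcal S$ of redeemed sets. Their entries in $Q$ have entropy at least $L|\mathcal S|-D_1$. They depend on $(X,X')$ only through at most $2d|\mathcal S|$ address bits. Let $Z$ consist of those entries whose addresses agree in $X$ and $X'$. Then

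$$H(Z|X,X')\ge L\sum_{S\in\mathcal S}\Pr\{x_S=x'_S\}-2d|\mathcal S|-D_1.$$

On the other hand, $Z$ is part of both $Q$ and $Q'$, so

$$H(Z|X,X')\le I(P;P'|X,X')+2D_2=L\sum_{S\text{ issued}}\Pr\{x_S=x'_S\}+2D_2.$$

Taking $\mathcal S$ to index the positive terms proves (C1).

**Step 2: Almost Every Old Port Repeats One Key.**

Index the $nk$ keys by $i$. Let $\Sigma_i$ be independent subsets of $\mathbb Z_4$, each a uniform singleton with probability $1-\eta$ and a uniform pair otherwise. Generate the keys in order from $\Sigma$ as follows.

Let $\mu$ be the conditional law of $K_i$ given the earlier keys. Suppose its probabilities differ by at most $\eta/3$. From a singleton, take its element. From $\{a,a'\}$, take $a$ with probability

$$\tfrac12+\tfrac{3}{2\eta}\big(\mu(a)-\mu(a')\big).$$

The result has law $\mu$. In the remaining case, draw from $\mu$ independently of $\Sigma_i$ and call $i$ a *miss*. The chain rule and Pinsker's inequality bound the expected number of misses by $O(D_1)$. Draw the rest of $X$ conditionally on $K$.

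For a set $\mathcal T$ of key indices, define a coupling by taking $\Sigma'_i=\Sigma_i$ on $\mathcal T$. Elsewhere, give $\Sigma'_i$ an independent size and choose it uniformly among sets of that size disjoint from $\Sigma_i$. Generate $X$ and $X'$ from $\Sigma$ and $\Sigma'$ with independent randomness. A key outside $\mathcal T$ can agree only after a miss.

Take $\mathcal T=\emptyset$. Every issued set contains a key, so the right side of (C1) is $O(D)$. Every old port is redeemed singly. Thus all but $O(D)$ old ports $B$ satisfy $\Pr\{B=B'\}\le2\eta$. We analyze such a port by the spectral method of [15].

The maximal correlation $\varrho$ of $(\Sigma_i,\Sigma'_i)$ is at most $1/3+9\sqrt\eta$. Indeed, two distinct uniform symbols have maximal correlation $1/3$. Average their kernel over uniform elements of the two sets. The result differs from the kernel of our coupling by at most 6, on an event of probability at most $2\eta$.

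Let $e_B\in\mathbb R^4$ be the indicator vector of $B$. Write its orthogonal projection onto sums of one-coordinate functions as $m_0+\sum_if_i(\Sigma_i)$, with $\mathbb Ef_i=0$. Let $\zeta$ be the mean-square residual. The product coupling contracts terms involving two or more coordinates by $\varrho^2$. Replacing $\varrho$ by its upper bound gives

$$2\eta\ge\|m_0\|^2-\varrho(1-\|m_0\|^2)+(\varrho-\varrho^2)\zeta.$$

Since $\|m_0\|^2\ge1/4$, both $\zeta$ and $\|m_0\|^2-1/4$ are $O(\sqrt\eta)$.

As in the Friedgut–Kalai–Naor theorem [16], one summand must dominate. To see this, split $\sum_if_i=A+A'$ according to any partition of the indices, and take independent copies $\bar A,\bar A'$. The four mixed sums, shifted by $m_0$, form a parallelogram. With probability $1-O(\zeta)$, each corner is within $1/4$ of a basis vector. These basis vectors must then form a degenerate parallelogram. Hence

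$$\Pr\{\|A-\bar A\|>\tfrac12\}\Pr\{\|A'-\bar A'\|>\tfrac12\}=O(\zeta).$$

Suppose the first factor is $O(\sqrt\zeta)$. Resampling $A$ then changes the nearest basis vector with probability $O(\sqrt\zeta)$, so $\mathbb E\|A\|^2=O(\sqrt\zeta)$. Thus every partition has a part of variance at most $\vartheta=O(\sqrt\zeta)$. Take the first index $i$ at which the cumulative variance exceeds $\vartheta$. All other indices together have variance at most $2\vartheta$.

Consequently $B=\psi(\Sigma_i)$, for some function $\psi$, except with probability $\delta=O(\eta^{1/4})$. Since $B$ is nearly uniform, $\psi$ is a bijection on singletons when $\eta$ is small. Call $i$ the *origin* of the port. A key is its own origin.

Discard the $O(D)$ slots having a port without an origin. Let $\bar\pi_t$ be the most likely pattern in slot $t$. Independence of $\pi_t$ and $\pi'_t$ gives

$$\sum_t\Pr\{\pi_t\ne\bar\pi_t\}\le D_3.\tag{C2}$$

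Discard also the slots where $\bar\pi_t$ has probability below $1/2$. Ports with different origins agree with probability at most $1/4+O(\delta)$. In each remaining slot, the origins therefore satisfy all the equalities required by $\bar\pi_t$.

**Step 3: Issued and Redeemed Sets Match.**

Let $\mathsf R(\mathcal T)$ and $\mathsf I(\mathcal T)$ count the remaining redeemed and issued sets whose origins all lie in $\mathcal T$. Use the coupling for $\mathcal T$ in (C1).

A set counted by $\mathsf R(\mathcal T)$ agrees with probability at least $1-2d\delta$. Issued sets that were discarded or have a key outside $\mathcal T$ contribute $O(D)$. There are at most $G|\mathcal T|$ other issued sets. Those among them with an origin outside $\mathcal T$ agree with probability $O(\delta)$. We can therefore fix $\eta$, depending only on $G$ and $d$, so that

$$\mathsf R(\mathcal T)\le\mathsf I(\mathcal T)+\frac{|\mathcal T|}{2d}+O(D)\qquad\text{for every }\mathcal T.\tag{C3}$$

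This inequality survives the removal of $O(D)$ further sets.

Apply it to the keys that are origins of more than $2G+1$ old ports. Each such port is counted in $\mathsf R(\mathcal T)$, while $\mathsf I(\mathcal T)\le G|\mathcal T|$. Hence there are $O(D)$ such ports. Discard their slots. Every key now occurs as an origin in a bounded number of sets.

We prove by induction on $j$ that, apart from $O(D)$ exceptions, the issued and redeemed sets with $j$ ports can be paired so that their origin sets are equal.

Cancel the smaller sizes from (C3). Apart from $O(D)$ exceptions, which we remove, issued sets with $j$ ports have $j$ distinct origins, and larger issued sets have more. For $j\le2$, this follows from $|Z_i|\ge3$. For $j\ge3$, the matching of pairs shows that almost every old name has the origins of a new name. These are disjoint from all serial keys.

Call an origin set $S$ *excessive* if it is redeemed with $j$ ports more often than it is issued with $j$ ports. The only remaining issued sets with origins inside $S$ have $j$ ports and origin set $S$. Hence $\mathsf R(S)\ge\mathsf I(S)+1$.

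Because degrees are bounded, we can select a constant fraction of the excessive sets that are pairwise disjoint and such that no issued set meets two of them. Suppose $e$ sets are selected, with union $\mathcal T$. Then $\mathsf R(\mathcal T)-\mathsf I(\mathcal T)\ge e$ and $|\mathcal T|\le de$. By (C3), $e=O(D)$. Multiplicities are bounded, so only $O(D)$ redeemed sets are unmatched. The two lists have equally many sets of size $j$, so only $O(D)$ issued sets are unmatched. This completes the induction.

**Step 4: Recovering the Structure.**

The size of a set belonging to a token determines the token type and the position in its content. Apart from $O(D)$ exceptions, its origins comprise one new name and serial keys. In a matched pair, the names therefore have the same origins, and so do the serial sets. Since serial sets are nested, all sets of a redeemed token come from one issued token. Thus, with $O(D)$ exceptions, issued and redeemed tokens are paired with equal types and equal contents, read as origins.

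Take the $n$ new cards as points. Each has one permit. Define the record of a point to be $\rho$ in the slot that redeems its permit. This defines one record for all but $O(D)$ points.

For all but $O(D)$ slots $t$, which we call *clean*, each $\rho_w$ is the record of a point $z_w(t)$, received through copy $w$ of that record. Each copy is issued once, so every map $t\mapsto z_w(t)$ is injective. For clean $t$, give $z_\varnothing(t)$ the label $\bar\pi_t(\varnothing)$ and set

$$a\,z_\varnothing(t)=z_a(t).$$

Extend these partial injections to permutations, and label the other points arbitrarily.

For all but $O(D)$ clean slots $t$, every $z_w(t)$ equals $z_\varnothing(t')$ for a clean slot $t'$. The slots $t$ and $t'$ read the same record of this point. Its neighbor cards give $a\,z_w(t)=z_{aw}(t)$. Its label card determines a unique rotation, since the names on a card are distinct, so its label is $\bar\pi_t(w)$. The listed equalities hold by Step 2. Thus $\bar\pi_t$ holds at $z_\varnothing(t)$.

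The structure has $O(D)$ violations, and (C2) gives the assertions about rewards and flags. ∎
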